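# Estimating stationary mass, in order of frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ steps of an exponentially $\alpha$-mixing process on an arbitrarily large finite alphabet and estimate its stationary distribution. The benchmark is an oracle that knows the distribution and sees the data, and whose only constraint is that its probabilities be nondecreasing in the observed counts. We construct an estimator whose Kullback–Leibler regret against this oracle is $\widetilde O(n^{-2/3})$ with high probability, whatever the alphabet size. For Markov chains with mixing time $\tau$ the regret is $\widetilde O((\tau/n)^{2/3})$, and we show that this is minimax optimal in both parameters. For general mixing processes it is $\widetilde O((\tau^2/n)^{2/3})$. The earlier guarantee for dependent data was $\widetilde O((\tau^3/n)^{1/6})$, against a stronger oracle for which the exponent $2/3$ is unattainable. Our estimator replaces the Good–Turing formula by a numerical derivative of thinned counts and then applies isotonic regression. Its analysis rests on a Bernstein inequality for sums over symbols, which takes the place of Poissonization.

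## 1 Introduction

When the alphabet is much larger than the sample, no estimator of a distribution $\pi$ is uniformly accurate. Orlitsky and Suresh (2015) therefore compared estimators with restricted oracles that know $\pi$. The *natural* oracle must give equal probability to symbols with equal counts. The weaker *permutation-invariant* oracle knows $\pi$ up to relabeling. For i.i.d. data, the optimal Kullback–Leibler (KL) regret against the first is $n^{-1/2}$ up to logarithms (Acharya et al., 2013). Against the second it is $n^{-2/3}$. Han et al. (2025) attained this rate by nonparametric maximum likelihood, under Poisson sampling and with logarithmic dependence on the alphabet size.

Less is known under dependence. Leave-a-window-out methods estimate scalar quantities such as the missing mass (Pananjady et al., 2024; Skorski, 2026) and next-token functionals (Nakul et al., 2026). Nakul, Muthukumar and Pananjady (2025) treated the whole stationary distribution of an $\alpha$-mixing process, by estimating the mass of each frequency class. They proved a total variation (TV) oracle inequality against the natural oracle, with factor 2 and remainder $\widetilde O((\tau^3/n)^{1/6})$, and noted the same rate in KL. They left open a faster KL rate, the sharp role of the mixing time, and high-probability guarantees.

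We address these questions for the underlying task of estimating $\pi$. We ask the natural oracle to respect the order of the counts as well as their ties. For i.i.d. data this oracle is still at least as strong as the permutation-invariant one. To compete with it, it suffices to estimate the mass of each *interval* of frequencies, which can be done very accurately.

### Contributions and organization

- Theorem 1 gives KL regret $\widetilde O(n^{-2/3})$ for every exponentially $\alpha$-mixing process, and a TV oracle inequality with remainder $\widetilde O(n^{-1/3})$. For Markov chains, dependence only replaces $n$ by $n/\tau$.
- Theorem 2 shows that these exponents are optimal, as is the dependence on $\tau$ for Markov chains. For other processes a gap between $\tau$ and $\tau^2$ remains.
- Proposition 1 estimates all interval masses simultaneously, and Proposition 2 is the concentration inequality behind it.

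Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 states the results. Proofs are in Section 5, with two elementary lemmas in the appendix.

### Notation

Let $N_x$ be the number of occurrences of $x$ in $X^n=(X_1,\dots,X_n)$, and let $\varphi_\zeta=\#\{x:N_x=\zeta\}$. For a vector $v$ indexed by $\{0,\dots,n\}$, write $v(I)=\sum_{\zeta\in I}v_\zeta$. The unit vector at $\zeta$ is $\delta_\zeta$. Constants $c,C$ are universal and may change from line to line.

Put $\lambda=\lceil\log^2n\rceil$. We write $a\preceq b$, or $a=\widetilde O(b)$, if $|a|\le Cb\log^Cn$. A quantity is *negligible* if its absolute value is at most $Ce^{-c\lambda}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Multiplying a negligible quantity by a fixed power of $n$ leaves it negligible.

## 2 Background and problem formulation

### 2.1 Model for the stochastic process

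The process $(X_t)$ is stationary, with marginal $\pi$ on a finite alphabet $\mathcal X$. Its mixing coefficients and mixing time are
$$
\alpha(k)=\sup_{t}\ \sup_{A\in\sigma(X_{\le t}),\,A'\in\sigma(X_{\ge t+k})}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|,\qquad \mathsf t_{\rm mix}(u)=\min\{k\ge1:\alpha(k)\le u\}.
$$
The estimator receives an integer window size
$$
\tau\ge \mathsf t_{\rm mix}\big(e^{-\log^6n}\big).\tag{1}
$$
For i.i.d. data we may take $\tau=1$. Under the assumption $\alpha(k)\le\mu\rho^k$ of Nakul et al. (2025), any $\tau\ge(\log^6n+\log\mu)/\log(1/\rho)$ works. For a reversible chain with absolute spectral gap $\gamma$, any $\tau\ge\gamma^{-1}\log^6n$ works, regardless of the number of states.

### 2.2 The order-preserving oracle

Let $\mathcal Q^{\rm ord}$ be the random set of distributions $q$ on $\mathcal X$ such that $N_x\le N_y$ implies $q_x\le q_y$. The regret of an estimator $\widehat q$ is
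$$
\mathrm{Reg}(\widehat q)=\mathrm{KL}(\pi\|\widehat q)-\min_{q\in\mathcal Q^{\rm ord}}\mathrm{KL}(\pi\|q).
$$
The minimizer may depend on both $\pi$ and the realized sample.

The set $\mathcal Q^{\rm ord}$ contains the empirical distribution and all add-constant estimators. It also contains the posterior mean, computed from the i.i.d. likelihood, under any exchangeable prior. Indeed, if $N_x\le N_y$, then of two distributions that differ by swapping $x$ and $y$, the one giving $y$ more mass has at least as large a likelihood. The permutation-invariant oracle is such a posterior mean.

The target of Nakul et al. (2025) is the vector $M^\pi_\zeta=\sum_x\pi_x\mathbf 1\{N_x=\zeta\}$. We convert any estimate $\widehat M$ of it, possibly signed, into a distribution as follows. Let $\zeta_1<\dots<\zeta_r$ be the frequencies with $\varphi_\zeta>0$. Set $F_0=0$ and
$$
F_i=\max\{F_{i-1},\widehat M([0,\zeta_i])\},\qquad \widetilde m_i=\Big(1-\frac1n\Big)\frac{F_i-F_{i-1}}{F_r}+\frac1{nr},\tag{2}
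$$
with $\widetilde m$ uniform if $F_r=0$. Then compute
$$
\widehat g=\arg\max\Big\{\sum_i\widetilde m_i\log g_i:\ 0\le g_1\le\dots\le g_r,\ \sum_i\varphi_{\zeta_i}g_i=1\Big\},\tag{3}
$$
and put $\widehat q_x=\widehat g_i$ when $N_x=\zeta_i$. The solution of (3) is the isotonic regression of $\widetilde m_i/\varphi_{\zeta_i}$ with weights $\varphi_{\zeta_i}$ (Robertson et al., 1988, Chapter 1). Monotonization has been used in empirical Bayes by van Houwelingen (1977) and Jana et al. (2023).

**Lemma 1.** *For every $\widehat M$ we have $\mathrm{Reg}(\widehat q)\le5\log n$. Suppose in addition that $\eta\ge n^{-1/2}$ and*
$$
|\widehat M(I)-M^\pi(I)|\le\eta M^\pi(I)+\eta^2\quad\text{for every interval }I\subseteq\{0,\dots,n\}.\tag{4}
$$
*Then*
$$
\mathrm{Reg}(\widehat q)\le C\eta^2\log n,\qquad \mathrm{TV}(\pi,\widehat q)\le2\min_{q\in\mathcal Q^{\rm ord}}\mathrm{TV}(\pi,q)+C\eta\sqrt{\log n}.
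$$

## 3 Methodology

To see the idea, let $N$ be Poisson with mean $\theta$, and obtain $N(s)$ by deleting each occurrence with probability $s$. Then
$$
\theta\,\mathbb P(N=\zeta)=\zeta\,\mathbb P(N=\zeta)+\frac{d}{ds}\mathbb P(N(s)=\zeta)\Big|_{s=0}.
$$
The conditional law of $N(s)$ given $N$ is observable. Differentiating it exactly gives the Good–Turing estimator, whose fluctuations have size $\theta$. Its expectation, however, is nearly a polynomial in $s$ on an interval of length about $\theta^{-1/2}$. A numerical derivative over that interval has almost no bias, and reduces the fluctuations to about $\sqrt\theta$.

This is akin to extrapolation in the sample size (Good and Toulmin, 1956) and to simulation–extrapolation (Cook and Stefanski, 1994). Acharya et al. (2013) reduced variance by combining neighboring frequencies instead. Their method uses the smoothness of the Poisson law, which counts of dependent data need not have. We will delete entire bursts of a symbol, and no smoothness will be needed.

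### 3.1 Cells, blocks and buffers

The estimator has a *general* version, with $\bar\tau=\tau^2$, and a *Markov* version, with $\bar\tau=\tau$. Set
$$
\epsilon=(\bar\tau/n)^{1/3},\qquad \ell=\lceil1/\epsilon\rceil,\qquad L=2\lambda^2+2\lambda+1,\qquad B=\lfloor n/(6\ell\tau)\rfloor,\qquad n'=B\ell\tau.
$$
If $\epsilon>\lambda^{-12}$, call every symbol frequent and go to Section 3.3. Otherwise $L\le\ell$, $n'\asymp n$ and $B\ge c\epsilon^{-2}$.

Cut time into *cells* of $\tau$ steps. A *block* is $\ell$ consecutive cells, and a *buffer* is $L$ consecutive cells. The sample begins with a *pilot part*, which alternates $B+1$ buffers with $B$ blocks. A *main part* with the same layout follows. The counts $N_x$ always refer to the whole sample.

The *load* of $x$ in a cell is its number of occurrences in the general version, and the indicator that it occurs in the Markov version. Call $x$ *frequent* if its average load over the pilot cells is at least $1/(32\ell)$.

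### 3.2 Thinning estimator

Fix an infrequent symbol $x$. A block is *clean* if $x$ is absent from both adjacent buffers. Let $Y_b$ be the count of $x$ in block $b$. To handle bursts of different sizes, we treat each binary digit $d=0,\dots,\lfloor\log_2n\rfloor$ separately.

Let $\mathcal B_d$ be the set of clean main blocks for which digit $d$ of $Y_b$ equals 1, and let $K_d=|\mathcal B_d|$. Let $K'_d$ be the corresponding number in the pilot part. With the data held fixed, let $\Theta_d(s)$ be the probability vector of
$$
N_x-\sum_{b\in\mathcal B_d}\sigma_bY_b,\qquad \sigma_b\ \text{i.i.d. Bernoulli}(s).
$$

Take the nodes $s_k=(1-\cos(k\pi/\lambda))/2$ for $0\le k\le\lambda$. Let $c_k$ be the Lagrange weights satisfying $\sum_kc_kf(s_k)=f'(0)$ for all polynomials $f$ of degree at most $\lambda$. Their signs alternate, so testing on the Chebyshev polynomial $T_\lambda(1-2s)$ gives $\sum_k|c_k|=2\lambda^2$. Define
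$$
\dot\Theta_d=\begin{cases}\Theta_d'(0)=\sum_{b\in\mathcal B_d}(\delta_{N_x-Y_b}-\delta_{N_x})&\text{if }K'_d\le\lambda^2,\\[2pt] h^{-1}\sum_kc_k\Theta_d(hs_k),\ \text{ with }h=(\lambda K_d')^{-1/2},&\text{if }K'_d>\lambda^2,\end{cases}
$$
and
$$
\widehat m_x=\frac1{n'}\sum_d2^d\big(K_d\,\delta_{N_x}+\dot\Theta_d\big).\tag{5}
$$

### 3.3 Combined estimator

For frequent symbols use the plug-in vector $\widehat m_x=(N_x/n)\delta_{N_x}$. Put $\widehat M=\sum_x\widehat m_x$, and obtain $\widehat q$ from (2)–(3).

Unseen symbols contribute zero to $\widehat M$. Each $\Theta_d(s)$ is the coefficient vector of a product of polynomials of total degree $N_x$. With fast polynomial multiplication, computing $\widehat g$ takes $\widetilde O(n)$ arithmetic operations.

## 4 Main results

Throughout, (1) holds and $n\ge3$. The Markov version is used only when $(X_t)$ is itself a Markov chain, which need not be reversible.

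**Theorem 1.** *With probability at least $1-n^{-2}$,*
$$
\mathrm{KL}(\pi\|\widehat q)\le\min_{q\in\mathcal Q^{\rm ord}}\mathrm{KL}(\pi\|q)+C\Big(\frac{\bar\tau}n\Big)^{2/3}\log^Cn,
$$
$$
\mathrm{TV}(\pi,\widehat q)\le2\min_{q\in\mathcal Q^{\rm ord}}\mathrm{TV}(\pi,q)+C\Big(\frac{\bar\tau}n\Big)^{1/3}\log^Cn.
$$
*Here $\bar\tau=\tau$ for Markov chains and $\bar\tau=\tau^2$ in general. Both inequalities also hold in expectation.*

Three comments put this in context. First, for fixed exponential mixing parameters $\tau$ is polylogarithmic, so dependence does not change the exponent $2/3$.

Second, the bound of Nakul et al. (2025) is informative when $n\gg\tau^3$. Up to logarithms, ours needs $n\gg\tau^2$ in general and $n\gg\tau$ for Markov chains. Our oracle is weaker than theirs, as it must be for any KL rate faster than $n^{-1/2}$.

Third, for i.i.d. data Theorem 1 gives regret $\widetilde O(n^{-2/3})$ against the permutation-invariant oracle, with a fixed sample size and no dependence on $|\mathcal X|$. Han et al. (2025) list both features as open.

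**Theorem 2.** *Let $n\ge C\tau\log^2n$. There is a finite alphabet such that, for every estimator $\widehat q$, some stationary Markov chain on it satisfies (1) and*
$$
\mathbb P\Big(\pi\in\mathcal Q^{\rm ord}\ \text{ and }\ \mathrm{TV}(\pi,\widehat q)\ge\frac{c\,(\tau/n)^{1/3}}{\log^4n}\Big)\ge\frac18 .
$$

On this event the oracle has zero loss, and Pinsker's inequality gives $\mathrm{Reg}(\widehat q)\ge c(\tau/n)^{2/3}/\log^8n$. So both rates in Theorem 1 are minimax optimal for Markov chains up to logarithms. The TV rate cannot be improved by increasing the factor 2.

Theorem 1 follows from an estimate of all interval masses.

**Proposition 1.** *If $n\ge C$ and $\epsilon\le\lambda^{-12}$, then with probability at least $1-n^{-2}$ the vector $\widehat M$ satisfies (4) with $\eta=C\epsilon\log^Cn$.*

To prove it we must add errors over symbols whose counts can be strongly dependent. Let $\xi_i^x$ be the count of $x$ in cell $i$, and let $\xi^x=(\xi_i^x)_{i\le\lceil n/\tau\rceil}$. If $\tau\nmid n$, complete the last cell with unobserved steps, and let each $\xi_i^x$ also record the count in the first $n\bmod\tau$ positions of its cell. Then $N_x$ is always a function of $\xi^x$.

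Let $\omega_x$ be the expected load of $x$ in a cell. Define the *burst size*
$$
j_x=\tau\ \ \text{(general version)},\qquad j_x=\sum_{t=0}^{\tau-1}P^t(x,x)\ \ \text{(Markov version, transition matrix }P).
$$

**Proposition 2.** *Let $n\ge C$, and let $\mathcal S$ be a set of at most $n^5$ symbols, each with $\omega_x\le\lambda^{-12}$. Put $w_x=\bar\tau/j_x$. Let $f_x$ be any functions of $\xi^x$ with $w_x|f_x|\le b$. Then w.o.p.*
$$
\Big|\sum_{x\in\mathcal S}(f_x-\mathbb Ef_x)\Big|\preceq\Big(\sum_{x\in\mathcal S}w_x\mathbb Ef_x^2\Big)^{1/2}+b.
$$

Thus the symbols concentrate as if they formed independent groups of size $w_x$. No smoothness or monotonicity of $f_x$ is required.

## 5 Proofs

We may take $n$ larger than a universal constant. Write $\alpha=\alpha(\tau)$, and let $p_x$ be the probability that $x$ occurs in a given cell. We use one consequence of the definition of $\alpha$ repeatedly:

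$(\ast)$ If $U$ and $V$ are functions of the process before and after a gap of $\tau$ steps, and $V$ takes $Q$ values, then their joint law is within $Q\alpha$ in TV of the product of their laws.

### 5.1 Proof of Lemma 1

Write $m_i=M^\pi_{\zeta_i}$, and abbreviate $\varphi_{\zeta_i}$ to $\varphi_i$. Members $q$ of $\mathcal Q^{\rm ord}$ correspond to feasible points $g$ of (3), and
$$
\mathrm{KL}(\pi\|\widehat q)-\mathrm{KL}(\pi\|q)=\sum_im_i\log(g_i/\widehat g_i).
$$
First-order optimality in (3) gives
$$
\sum_i\widetilde m_i\,g_i/\widehat g_i\le1\quad\text{for every feasible }g.\tag{6}
$$
Take $g$ proportional to the indicator of $\{i,\dots,r\}$. At most $n$ symbols are seen, so $\widehat g_i\ge\widetilde m_i/(\varphi_i+n)$. Hence $\varphi_i\widehat g_i\ge n^{-5}$. Since $\varphi_ig_i\le1$ for every feasible $g$, the first claim follows. We may therefore assume that $\eta$ is below a small constant.

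**The effect of (2).** By (4), $\widehat M(I)\ge-\eta^2$ for every interval. So $0\le F_i-\widehat M([0,\zeta_i])\le\eta^2$ and $|F_r-1|\le3\eta$. Since $1/n\le\eta^2$, every interval $J\subseteq\{1,\dots,r\}$ satisfies
$$
|m(J)-\widetilde m(J)|\le\eta'\widetilde m(J)+C\eta^2,\qquad\text{where }\eta'=C\eta\le1/2.
$$
Let $E_i$ and $T_i$, for $0\le i\le r$, be the partial sums of $m-\widetilde m$ and of $\widetilde m$. Put $E'_i=\min_k\{E_k+\eta'|T_i-T_k|\}$. Then
$$
|E'_i-E'_{i-1}|\le\eta'\widetilde m_i,\qquad 0\le E_i-E'_i\le C\eta^2.\tag{7}
$$

**The KL bound.** Fix a feasible $g$. Put $g'=(1-1/n)g+\widehat g/n$ and $u_i=\log(g'_i/\widehat g_i)$, so that $|u_i|\le5\log n$. On the seen classes, $g'$ and $\widehat g$ are monotone with values in $[n^{-7},1]$. Hence $\sum_i|u_{i+1}-u_i|\le C\log n$.

Summation by parts with (7), followed by (6) applied to $g'$, gives
$$
\sum_im_iu_i\le\sum_i\widetilde m_i(u_i+\eta'|u_i|)+C\eta^2\log n\le\sum_i\widetilde m_i\big(u_i+\eta'|u_i|+1-e^{u_i}\big)+C\eta^2\log n.
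$$
The last bracket is at most $\max_{t=\pm\eta'}\{(1+t)\log(1+t)-t\}\le\eta'^2$. Finally, $\log(g_i/\widehat g_i)\le u_i+2/n$.

**The TV bound.** Let $\Pi$ be Euclidean projection onto the cone of vectors in $\mathbb R^{\mathcal X}$ that are nondecreasing functions of the counts. Put $q^*=\Pi\pi$. We use these standard properties (Robertson et al., 1988, Chapter 1):

- $\Pi$ preserves coordinate sums and the coordinatewise order.
- $\pi-q^*$ sums to zero on each level set of $q^*$, and has nonpositive inner product with every member of the cone.

The first gives $\|\Pi v-\Pi v'\|_1\le\sum_x(\Pi(v\vee v')-\Pi(v\wedge v'))_x=\|v-v'\|_1$. So $\mathrm{TV}(\pi,q^*)\le2\,\mathrm{TV}(\pi,q)$ for every $q\in\mathcal Q^{\rm ord}$. The second gives
$$
\mathrm{Reg}(\widehat q)\ge\sum_x\pi_x\log(q^*_x/\widehat q_x)\ge\mathrm{KL}(q^*\|\widehat q).
$$
Pinsker's inequality and the triangle inequality finish the proof. ∎

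### 5.2 Proof of Theorem 1

If $n$ is bounded or $\epsilon>\lambda^{-12}$, use $\mathrm{Reg}\le5\log n$ and $\mathrm{TV}\le1$. Otherwise combine Proposition 1 with Lemma 1. The same crude bounds handle the exceptional event when taking expectations. ∎

### 5.3 Two decoupling lemmas

On a large alphabet, $\alpha$-mixing does not imply approximate independence in TV. Nor does it imply approximate independence after conditioning. We recover both for rarely visited sets of symbols.

The first lemma says that a long absence acts as a regeneration. Its inclusion–exclusion step is standard for one-dependent processes (see Borodin et al., 2010). For a signed measure $\nu$ on a product of two spaces, let $\|\nu\|$ be either the total variation norm or the rectangle norm $\sup_{A,A'}|\nu(A\times A')|$.

**Lemma 2.** *Let $D\ge2$. Let $(\xi_i)$ be a stationary finite-valued sequence with $p=\mathbb P(\xi_i\ne0)\le1/(20D^3)$. Suppose that, for each $i$, the joint law of $\xi_{<i}$ and $\xi_{>i}$ is within $\delta$ of the product of their laws in the norm $\|\cdot\|$.*

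*Let $W$ consist of $2D^2+2D+1$ consecutive indices, and let $U,V$ be the parts of the sequence before and after $W$. Let $G$ be the event that $\xi$ vanishes on $W$, and $G^\circ$ the event that it vanishes on $W$ except possibly at the middle index.*

*Then there are measures $\mu\le\mathrm{law}(U)$ and $\mu'\le\mathrm{law}(V)$, and a number $\kappa$ with $|\kappa-1|\le2D^2p$, such that*
$$
\|\mathbb P((U,V)\in\cdot\,,G^\circ)-\mu\otimes\mu'\|+\|\mathbb P((U,V)\in\cdot\,,G)-\kappa\,\mu\otimes\mu'\|\le CD^4(2^{-D}+\delta).
$$

*Proof.* Number $W$ from $1$ to $2k_0+1$, where $k_0=D^2+D$. Put $\chi_i=\mathbf 1\{\xi_i\ne0\}$ and $p_r=\mathbb E\chi_1\cdots\chi_r$, with $p_0=1$. Using alternate indices, $p_D\le\delta':=2^{-D}+D\delta$. For $D\le k\le k_0$, telescoping gives
$$
\prod_{i=1}^k(1-\chi_i)=\sum_{r=0}^{D-1}(-1)^r\prod_{i=1}^{k-r-1}(1-\chi_i)\prod_{i=k-r+1}^k\chi_i+R_k,\qquad|R_k|\le\prod_{i=k-D+1}^k\chi_i.\tag{8}
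$$
The $r$th term leaves index $k-r$ unconstrained, so it approximately factors. The measures $\mu_k=\mathbb P(U\in\cdot\,,\chi_1=\dots=\chi_k=0)$ therefore satisfy, in total variation,
$$
\mu_k=\sum_{r<D}(-1)^rp_r\,\mu_{k-r-1}+O(\delta').
$$

On the interval $|\rho-1|\le2Dp$ we have $\rho^{\pm k}\le2$ for $k\le k_0$. The map $\rho\mapsto1+\sum_{1\le r<D}(-1)^rp_r\rho^{-r}$ sends this interval to itself, so it has a fixed point $\rho$. The numbers $\gamma_r=(-1)^rp_r\rho^{-r-1}$, for $0\le r<D$, then sum to one. Thus $\Delta_k=\rho^{-k}\mu_k-\rho^{-(k-1)}\mu_{k-1}$ obeys
$$
\Delta_k=-\sum_{r=1}^{D-1}\gamma_r\sum_{i=k-r}^{k-1}\Delta_i+O(\delta').
$$
The absolute values of these coefficients sum to at most $D^2p\le1/2$. Iterating $D$ times gives $\Delta_k=O(\delta')$ for $k\ge D^2$. With $\mu=\mu_{k_0}$, we obtain
$$
\mu_{k_0-i}=\rho^{-i}\mu+O(D\delta')\qquad\text{for }i\le D.
$$
The mirror argument gives $\mu'$, with the same $\rho$.

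The claim for $G^\circ$ follows directly from the hypothesis. For $G$, write $\mathbf 1_G=\mathbf 1_{G^\circ}-\chi_{k_0+1}\mathbf 1_{G^\circ}$. Expand the last term by (8) on both sides of the middle index. Each resulting main term factors at its two unconstrained indices, and the remainders contribute $O(D\delta')$. This proves the claim with
$$
\kappa=1-\sum_{0\le r,r'<D}(-1)^{r+r'}p_{r+r'+1}\,\rho^{-r-r'-2}.\qquad∎
$$

Call $\mathcal A\subseteq\mathcal X$ *sparse* if $|\mathcal A|\le n^5$, $\sum_{x\in\mathcal A}p_x\le\lambda^{-10}$, and a cell contains more than $\lambda$ distinct members of $\mathcal A$ with probability at most $2^{-\lambda/2}$.

**Lemma 3.** *Let $\mathcal A$ be sparse and put $\xi_i=(\xi_i^x)_{x\in\mathcal A}$. For every $t$, the joint law of $\xi_{<t}$ and $\xi_{>t}$ is within negligible TV distance of the product of their laws.*

*Proof.* Put $D=\lambda^3$, $L'=2D^2+2D+1$ and $R=\lambda(L'+1)$. By Lemma 4 in the appendix, a window of at most $R+1$ cells contains at most $C\lambda$ nonzero cells w.o.p. Each of these contains at most $\lambda$ members of $\mathcal A$ w.o.p. So the window takes one of $Q=\exp(C\log^5n)$ values w.o.p., and $QD^4(2^{-D}+\alpha)$ is negligible.

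The $R$ cells preceding a cell $i$ contain $\lambda$ separated stretches of length $L'$. Each stretch vanishes with probability at least $1/2$, so w.o.p. at least one vanishes.

For each such stretch $W$, apply Lemma 2 to $\xi_{\le i}$ in the rectangle norm, and sum over the $Q$ typical values of $V$. Given that $W$ vanishes, the parts before and after it are then independent up to negligible TV error. Using the first vanishing stretch, we can therefore approximate the conditional law of $\xi_i$ given $\xi_{<i}$ by a kernel depending only on the preceding $R$ cells. The expected TV error is negligible.

Generate all cells after $t+R$ from these kernels. This changes the joint law negligibly. The future now depends on $\xi_{<t}$ only through $(\xi_{t+1},\dots,\xi_{t+R})$. By $(\ast)$, with the atypical values merged, this window is independent of $\xi_{<t}$ up to negligible error. ∎

A singleton $\{x\}$ with $p_x\le\lambda^{-12}$ is sparse. So Lemma 2 applies to $\xi^x$ in total variation, with $D=\lambda$, any buffer $W$, and negligible error.

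### 5.4 Proof of Proposition 2

We first treat a sparse set, and then reduce to that case by sampling symbols at random. The first step is a tensorization in the spirit of Finner (1992). It is carried out by repeated bisection with gaps, a device also used by Merlevède et al. (2009).

**Step 1: a sparse set $\mathcal A$.** Put $\vartheta=1/(2L\lambda)$. For an interval $J$ of cells, let $P_J$ be the law of $(\xi_i^x)_{i\in J,x\in\mathcal A}$. A *family on $J$* is a collection $g=(g_x)_{x\in\mathcal A}$ in which $g_x$ is a function of $(\xi_i^x)_{i\in J}$. Define
$$
S(g)=\vartheta\sum_xg_x,\qquad V(g)=\vartheta\sum_x\operatorname{var}(g_x),\qquad\operatorname{osc}(g)=\max_x(\max g_x-\min g_x).
$$

We begin with an estimate for short intervals. Suppose $W\subseteq J$ has at most $2L$ cells. The event $\mathcal E_W$ that at most $1/\vartheta$ members of $\mathcal A$ occur in $W$ holds w.o.p. Suppose also that $|g_x|\le1$, and that $g_x=0$ unless $x$ occurs in $W$. On $\mathcal E_W$, convexity gives $e^{S(g)}\le1+\vartheta\sum_x(e^{g_x}-1)$. Hence
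$$
\log\int_{\mathcal E_W}e^{S(g)}dP_J\le\mathbb ES(g)+\vartheta\sum_x\mathbb Eg_x^2+\text{negligible}.\tag{9}
$$

Let $a=1+1/\lambda$, and let $\gamma_0$ be a sufficiently large negligible quantity. Define
$$
A_0=2,\qquad A_{t+1}=a^3A_t+12\lambda,\qquad o_t=\lambda^{-3}a^{-2t},\qquad\gamma_{t+1}=2\gamma_t+\gamma_0.
$$
For $t\le\log_2n$ we have $A_t\le\lambda^2$ and $o_t\ge\lambda^{-3}/2$, and $\gamma_t$ is negligible.

*Claim.* If $J$ has at most $2^{t+1}L$ cells, there is a measure $Q_J\le P_J$ of mass at least $1-\gamma_t$ such that
$$
\log\int e^{S(g)}dQ_J\le\mathbb ES(g)+A_tV(g)+\gamma_t\qquad\text{whenever }\operatorname{osc}(g)\le o_t.\tag{10}
$$

*Base case.* If $|J|\le2L$, subtract $g_x(0)$ from $g_x$ and apply (9). The new function vanishes with probability at least $1/2$, so its second moment is at most twice its variance.

*Inductive step.* For a longer $J$, place a buffer $W$ at its center. Removing the middle cell leaves intervals $J_1,J_2$ of at most half the length. Assume that they satisfy (10) at level $t$.

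First consider a family $g$ on $J_1\cup J_2$ with $\operatorname{osc}(g)\le o_t/a$, under the product law $P_{J_1}\otimes P_{J_2}$. Integrating over $J_1$ with (10) replaces $g_x$ by $g'_x=\mathbb E_1g_x+A_t\operatorname{var}_1(g_x)$, where the subscript refers to $P_{J_1}$. Since $A_to_t\le1/\lambda$, we have $\operatorname{osc}(g')\le o_t$ and
$$
\operatorname{var}(g'_x)\le a\operatorname{var}(\mathbb E_1g_x)+(\lambda+1)A_t^2\,\mathbb E[\operatorname{var}_1(g_x)^2]\le a\operatorname{var}(\mathbb E_1g_x)+\lambda^{-1}\mathbb E\operatorname{var}_1(g_x).
$$
Integrate over $J_2$ and use the law of total variance. With moments taken under the product law,
$$
\log\int e^{S(g)}d(Q_{J_1}\otimes Q_{J_2})\le\mathbb E^\otimes S(g)+aA_tV^\otimes(g)+2\gamma_t.\tag{11}
$$

Define $Q_J$ by multiplying $P_J$ by
$$
\mathbf 1_{\mathcal E_W}\cdot\min\{1,\ (Q_{J_1}\otimes Q_{J_2})/P_{J_1\cup J_2}\}.
$$
Its marginal on $J_1\cup J_2$ is dominated by $Q_{J_1}\otimes Q_{J_2}$. By Lemma 3, its mass is at least $1-\gamma_{t+1}$.

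Now take a family $g$ on $J$ with $\operatorname{osc}(g)\le o_{t+1}$, centered so that $\mathbb Eg_x=0$. Obtain $g_x^\circ$ by setting the middle cell to zero in $g_x$ and multiplying by the indicator of $G^\circ$ for the symbol $x$. Then $g^\circ$ is a family on $J_1\cup J_2$, and $\operatorname{osc}(g^\circ)\le\operatorname{osc}(g)$. By Lemma 2,
$$
\mathbb E(g_x^\circ)^2\le a\operatorname{var}(g_x)+\text{negligible}.
$$
The remainder $r_x=g_x-g_x^\circ$ vanishes unless $x$ occurs in $W$. It satisfies $|r_x|\le o_{t+1}$ and $\mathbb Er_x^2\le6\operatorname{var}(g_x)+\text{negligible}$.

Apply Hölder's inequality with the conjugate exponents $a$ and $\lambda+1$. Use (11) for $ag^\circ$ and (9) for $(\lambda+1)r$. By Lemma 3, product moments can be replaced by true moments at negligible cost. The result is
$$
\log\int e^{S(g)}dQ_J\le\mathbb ES(g)+\big(a^3A_t+6(\lambda+1)\big)V(g)+\gamma_{t+1},
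$$
which proves the claim.

Chernoff's method, applied to (10) on the whole sample, now shows that for any bounded family, w.o.p.
$$
\Big|\sum_{x\in\mathcal A}(g_x-\mathbb Eg_x)\Big|\preceq\Big(\sum_{x\in\mathcal A}\mathbb Eg_x^2\Big)^{1/2}+\max_x\|g_x\|_\infty.\tag{12}
$$

**Step 2: sampling symbols.** Include each $x\in\mathcal S$ in $\mathcal A$ with probability $\theta_x=\lambda^{-12}/w_x$, independently of everything else.

By Lemma 5(c), $\mathbb E\sum_{x\in\mathcal A}p_x\le2\lambda^{-12}$, and each summand is at most $\lambda^{-12}$. So this sum is at most $\lambda^{-10}$ w.o.p. By Lemma 5(b), outside an event of probability $2^{-\lambda}$, the conditional mean number of members of $\mathcal A$ in a given cell is at most one. Jointly over $\mathcal A$ and the data, that number therefore exceeds $\lambda$ with probability at most $2^{-\lambda}+1/\lambda!$. By Markov's inequality, $\mathcal A$ is sparse w.o.p.

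We have the identity
$$
\sum_{x\in\mathcal S}(f_x-\mathbb Ef_x)=\mathbb E_{\mathcal A}\sum_{x\in\mathcal A}\frac{f_x-\mathbb Ef_x}{\theta_x}.
$$
Apply (12) with $g_x=f_x/\theta_x$, noting that $\|g_x\|_\infty\le\lambda^{12}b$. The inner sum is always bounded by $n^Cb$. So the amount by which it exceeds the bound from (12) has expectation at most $b$ times a negligible quantity. By Markov's inequality, the average of this excess over $\mathcal A$ is at most $b$ w.o.p. Finally,
$$
\mathbb E_{\mathcal A}\Big(\sum_{x\in\mathcal A}\mathbb Eg_x^2\Big)^{1/2}\le\Big(\lambda^{12}\sum_{x\in\mathcal S}w_x\mathbb Ef_x^2\Big)^{1/2}.\qquad∎
$$

### 5.5 Proof of Proposition 1

Fix an interval $I$ and write
$$
\widehat M(I)-M^\pi(I)=\sum_x\big(\widehat m_x(I)-\pi_x\mathbf 1_I(N_x)\big).
$$
Call $x$ *light* if $\pi_x<n^{-5}$. We show that the light symbols, the frequent symbols and the remaining symbols each contribute $\widetilde O(\epsilon M^\pi(I)+\epsilon^2)$. All events used hold w.o.p., except one event of probability at least $1-n^{-3}$ that does not depend on $I$. A union bound over intervals and non-light symbols then completes the proof.

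**Light symbols.** Let $\mathcal L$ be their set. Assign independent random signs $\sigma(x)$ on $\mathcal L$, and put $\sigma=0$ elsewhere. For $|s-t|\ge\tau$, the covariance inequality for $\alpha$-mixing gives
$$
\mathbb P(X_s=X_t\in\mathcal L)=\mathbb E_\sigma\mathbb E[\sigma(X_s)\sigma(X_t)]\le\sum_{x\in\mathcal L}\pi_x^2+4\alpha\le n^{-5}+4\alpha.
$$
So with probability at least $1-n^{-3}$, no light symbol occurs at two times that are $\tau$ or more apart.

On this event every light symbol is infrequent and has $K'_d\le1$. It contributes $(Y_b/n')\delta_0$ if it occurs in a clean main block $b$, and zero otherwise. The total contribution is $(T/n')\delta_0$. Here $T$ is at most the number of light positions in the main blocks. It is at least that number with the first and last cell of each block omitted. Lemma 4 gives, w.o.p.,
$$
|T/n'-\pi(\mathcal L)|\preceq\epsilon\pi(\mathcal L)+\sqrt{\epsilon^3\pi(\mathcal L)}+\epsilon^3\preceq\epsilon\pi(\mathcal L)+\epsilon^2.
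$$
The seen light symbols have total mass at most $n^{-4}$, so this is the required bound.

**Frequent symbols.** Loads are bounded by $\bar\tau/\tau$, and the threshold for the total pilot load is at least $c\epsilon^{-2}\bar\tau/\tau$. By Lemma 4, w.o.p. every non-light frequent symbol has $\omega_x\ge1/(64\ell)$, and every non-light infrequent symbol lies in the deterministic set
$$
\mathcal S=\{x:\pi_x\ge n^{-5},\ \omega_x\le1/(16\ell)\}.
$$
In the first case, Lemma 5(c) gives $j_x/(n\pi_x)\le C\epsilon^2$. Lemmas 4 and 5(a) then give, w.o.p.,
$$
|N_x/n-\pi_x|\preceq\sqrt{j_x\pi_x/n}+j_x/n\preceq\epsilon\pi_x.
$$
These symbols therefore contribute $\widetilde O(\epsilon M^\pi(I))$.

**The conditional law of one remaining symbol.** Fix $x\in\mathcal S$, so that $p_x\le1/(16\ell)$. Let $\nu$ be the law of a block count given that the block is clean, and let $z=\nu(0)$. Union bounds give $\mathbb P(\text{clean})\ge1-2Lp_x\ge7/8$ and $z\ge13/16$.

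Let $\mathcal R$ record $\xi^x$ outside the main blocks, together with the counts of the unclean main blocks. It determines the pilot statistics and the set of clean blocks. We claim that, up to negligible TV error,
$$
\text{given }\mathcal R,\text{ the counts of the clean main blocks are i.i.d. with law }\nu.\tag{13}
$$
To see this, apply Lemma 2 to each of the two buffers adjacent to a block $b$. Given that $b$ is clean, its count and the parts of $\xi^x$ on its two sides are mutually independent up to negligible error. So the operation "if $b$ is clean, replace $Y_b$ by a fresh draw from $\nu$" changes the law negligibly. Composing these $B$ operations proves (13).

All statistics below are bounded by $n^C$, so we may compute as though (13) were exact.

Let $\bar y$ be the mean of $\nu$. Separating the two end cells of a block from the others gives
$$
\mathbb E[Y_b\mathbf 1\{b\text{ unclean}\}]\le2\tau\pi_x+2\ell\tau(Lp_x\pi_x+\alpha).
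$$
Hence $B\bar y=n'\pi_x(1+\widetilde O(\epsilon))$. Let $Z$ be the number of clean main blocks with count zero. Lemma 4 and $B\ge c\epsilon^{-2}$ give $Z=Bz(1+\widetilde O(\epsilon))$ w.o.p. Thus, w.o.p.,
$$
\widetilde\pi_x:=\frac{Z\bar y}{zn'}=\pi_x(1+\widetilde O(\epsilon)).\tag{14}
$$

**Its bias.** Let $a_d$ be the $\nu$-probability that digit $d$ equals 1, and put $\Lambda_d=Ba_d$. Since $\sum_d2^da_d=\bar y$, we have $2^d\Lambda_d\le Cn\pi_x$ and
$$
\widehat m_x(I)-\widetilde\pi_x\mathbf 1_I(N_x)=\frac1{n'}\sum_d2^de_d,\qquad e_d=\dot\Theta_d(I)-\Big(\frac{a_dZ}z-K_d\Big)\mathbf 1_I(N_x),
$$
where $\widehat m_x$ is given by (5).

By Lemma 4, w.o.p. the pilot is *good*, in the following sense. For every $d$, the inequality $K'_d\le\lambda^2$ implies $\Lambda_d\le2\lambda^2$, and $K'_d>\lambda^2$ implies $K'_d/2\le\Lambda_d\le2K'_d$. Condition on a value of $\mathcal R$ with a good pilot.

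Thinning changes the law of a clean count from $\nu(y)$ to $(1+s\phi(y))\nu(y)$, where
$$
\phi(y)=\frac{a_d}z\mathbf 1\{y=0\}-\mathbf 1\{\text{digit }d\text{ of }y\text{ is }1\}.
$$
This function has mean zero, $|\phi|\le1$ and $\mathbb E_\nu\phi^2\le2a_d$. Consequently
$$
\mathbb E[\Theta_d(s)(I)\mid\mathcal R]=\mathbb E[H_s\mathbf 1_I(N_x)\mid\mathcal R],\qquad H_s=\prod_{b\text{ clean, main}}(1+s\phi(Y_b))=\sum_is^iH^{(i)}.\tag{15}
$$
Here $H^{(1)}=a_dZ/z-K_d$. By orthogonality, $\mathbb E[(H^{(i)})^2\mid\mathcal R]\le(2\Lambda_d)^i$.

With the exact derivative, (15) gives $\mathbb E[e_d\mid\mathcal R]=0$. With the numerical derivative, only terms of degree above $\lambda$ contribute. Since $2\Lambda_dh^2\le4/\lambda$,
$$
|\mathbb E[e_d\mid\mathcal R]|\le\frac{2\lambda^2}h\sum_{i>\lambda}(4/\lambda)^{i/2},
$$
which is negligible.

**Its range and variance.** Let $\mathcal G_x$ be the event that the pilot is good, that
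$$
K_d\le C(\Lambda_d+\lambda)\quad\text{and}\quad|H^{(1)}|\le C\big(\sqrt{\Lambda_d\lambda}+\lambda\big)\quad\text{for every }d,
$$
and that no block count exceeds $C\lambda^2j_x$. This event holds w.o.p. The displayed bounds follow from Bernstein's inequality under (13). The last condition follows from Lemmas 4 and 5, since a block count has mean $\ell\tau\pi_x\le j_x$.

Digits with $2^d>C\lambda^2j_x$ have negligible $a_d$. On $\mathcal G_x$ they have $K_d=K'_d=0$, so their contribution is negligible. For the other digits we claim
$$
|e_d|\mathbf 1_{\mathcal G_x}\preceq1+\sqrt{\Lambda_d},\qquad\mathbb E[e_d^2\mathbf 1_{\mathcal G_x}]\preceq\Lambda_d\,\mathbb P(N_x\in I)+\text{negligible}.\tag{16}
$$

With the exact derivative, $e_d$ is the difference between $\sum_{b\in\mathcal B_d}\mathbf 1_I(N_x-Y_b)$ and $(a_dZ/z)\mathbf 1_I(N_x)$. Both are nonnegative, and both are $\widetilde O(1)$ on $\mathcal G_x$. They have the same conditional mean, which is at most $2\Lambda_d\mathbb P(N_x\in I\mid\mathcal R)$. This proves (16) in that case.

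With the numerical derivative, on $\mathcal G_x$ we have
$$
|e_d|\preceq\sqrt{\Lambda_d}\,\Big(\mathbf 1_I(N_x)+\sum_k\Theta_d(hs_k)(I)\Big).
$$
For $s\le h$ we have $\lambda s\le1$, so $\mathbb E[H_s^\lambda\mid\mathcal R]\le\exp(2\lambda^2s^2\Lambda_d)\le e^{4\lambda}$. Hölder's inequality in (15) gives
$$
\mathbb E[\Theta_d(s)(I)\mid\mathcal R]\le e^4\,\mathbb P(N_x\in I\mid\mathcal R)^{1-1/\lambda}\le e^5\big(\mathbb P(N_x\in I\mid\mathcal R)+e^{-\lambda}\big).
$$
Since $0\le\Theta_d(s)(I)\le1$, this proves (16) in the second case.

**Summing over symbols.** For $x\in\mathcal S$, define the following function of $\xi^x$:
$$
f_x=\mathbf 1\{x\text{ infrequent}\}\,\mathbf 1_{\mathcal G_x}\big(\widehat m_x(I)-\widetilde\pi_x\mathbf 1_I(N_x)\big).
$$
Its mean is negligible, because $\mathcal R$ determines whether $x$ is infrequent.

Apply (16) with $2^d\preceq j_x$ and $2^d\Lambda_d\le Cn\pi_x$. Also use $w_xj_x/n=\epsilon^3$ and $w_x\pi_x\le\omega_x\le\epsilon$. We obtain
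$$
w_x|f_x|\preceq w_x\Big(\frac{j_x}n+\sqrt{\frac{j_x\pi_x}n}\Big)\le2\epsilon^2,\qquad w_x\mathbb Ef_x^2\preceq\epsilon^3\pi_x\mathbb P(N_x\in I)+\text{negligible}.
$$
Put $\overline M=\sum_{x\in\mathcal S}\pi_x\mathbb P(N_x\in I)$. Proposition 2 gives, w.o.p.,
$$
\Big|\sum_{x\in\mathcal S}f_x\Big|\preceq\sqrt{\epsilon^3\overline M}+\epsilon^2\le\epsilon\overline M+2\epsilon^2.
$$
Apply Proposition 2 once more, now to the functions $\pi_x\mathbf 1_I(N_x)$ with $b=\epsilon$. It gives $\overline M\le M^\pi(I)+\widetilde O\big((\epsilon\overline M)^{1/2}+\epsilon\big)$ w.o.p., and hence $\overline M\preceq M^\pi(I)+\epsilon$.

Finally, (14) shows that replacing $\widetilde\pi_x$ by $\pi_x$ costs $\widetilde O(\epsilon M^\pi(I))$. So the remaining symbols also contribute $\widetilde O(\epsilon M^\pi(I)+\epsilon^2)$. ∎

### 5.6 Proof of Theorem 2

We combine well-separated probabilities, as in Orlitsky and Suresh (2015), with the sticky chains studied by Chandra et al. (2022).

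Put $T=\max\{1,\tau/\log^6n\}$. The chain starts from $\pi$. At each step it draws afresh from $\pi$ with probability $1/T$, and otherwise stays where it is. Then $\alpha(\tau)\le(1-1/T)^\tau$, so (1) holds. The expected number of draws is $m=1+(n-1)/T$, which satisfies $n/\tau\le m\le2n\log^6n/\tau$.

Let $k=\lfloor(n/(C_0\tau\lambda))^{1/3}\rfloor\ge1$ for a large constant $C_0$. Put $\delta=1/(8\sqrt{km})$, which is at most $1/(28k^2)$. On the alphabet $\{1,\dots,2k\}$, start from $\pi^0_i=(2k+i)/(6k^2+k)$. For $\sigma\in\{\pm1\}^k$, define $\pi^\sigma$ by adding $\sigma_j\delta$ at $2j$ and subtracting it at $2j-1$.

All entries of $\pi^\sigma$ lie in $[1/(4k),1/k]$, and consecutive entries increase by at least $1/(14k^2)$. By Lemma 4 and the choice of $k$, w.o.p. $|N_i/n-\pi_i^\sigma|<1/(28k^2)$ for all $i$. In that case $\pi^\sigma\in\mathcal Q^{\rm ord}$.

The trajectory is a function of the refresh times and the draws. So if $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between their trajectory laws is at most
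$$
m\,\mathrm{KL}(\pi^\sigma\|\pi^{\sigma'})\le32mk\delta^2=1/2.
$$
Their TV distance is therefore at most $1/2$.

Draw $\sigma$ uniformly, and guess $\sigma_j$ by the sign of $\widehat q_{2j}-\pi^0_{2j}$. Each guess is wrong with probability at least $1/4$. Hence at least $k/8$ guesses are wrong with probability at least $1/7$. On that event,
$$
\mathrm{TV}(\pi^\sigma,\widehat q)\ge k\delta/16\ge c(\tau/n)^{1/3}/\log^4n.
$$
Intersect with the event $\pi^\sigma\in\mathcal Q^{\rm ord}$, and fix a value of $\sigma$ for which the intersection has probability at least $1/8$. ∎

## 6 Discussion

Against the order-preserving oracle, a Markov trajectory of length $n$ is worth $n/\tau$ independent observations, up to logarithms and on every alphabet. The exponent $2/3$ persists for all exponentially $\alpha$-mixing processes.

Three questions remain. For non-Markov processes our bounds are $(\tau/n)^{2/3}$ and $(\tau^2/n)^{2/3}$. The gap enters through Lemma 5(b): without the Markov property, one cell may hold many symbols that each have long bursts elsewhere. Next, the estimator needs an upper bound on the mixing time. Finally, the logarithmic factors are large and have not been optimized, so we make no claim about performance at practical sample sizes.

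## Appendix A: Auxiliary technical lemmas

The first lemma is the usual blocking form of Bernstein's inequality.

**Lemma 4.** *Let $Z_1,\dots,Z_r$, with $r\le n$, take values in $\{0,\dots,n\}\cap[0,b]$. Suppose that each is a function of a stretch of the process, and that the stretch of $Z_{i+2}$ starts at least $\tau$ steps after that of $Z_i$ ends. Put $\mu=\sum_i\mathbb EZ_i$. Then w.o.p.*
$$
\Big|\sum_iZ_i-\mu\Big|\le C\big(\sqrt{b\mu\lambda}+b\lambda\big).
$$

*Proof.* Apply $(\ast)$ one variable at a time. The odd-indexed variables are within $r(n+1)\alpha$ in TV of being independent, and so are the even-indexed ones. Apply Bernstein's inequality to each group. ∎

The second lemma is the only place where the Markov property is used.

**Lemma 5.** *In both versions of the estimator, the following hold for a given cell.*

*(a) The count of $x$ is at most $3\lambda j_x$ with probability at least $1-2^{-\lambda}$.*

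*(b) The sum of $j_x$ over the distinct symbols in the cell is at most $6\lambda\bar\tau$ with probability at least $1-2^{-\lambda}$.*

*(c) We have $p_x\le\omega_x$ and $\bar\tau\pi_x/j_x\le\omega_x\le2\bar\tau\pi_x/j_x$.*

*Proof.* In the general version, $j_x=\tau$, $\bar\tau=\tau^2$ and $\omega_x=\tau\pi_x$, so all three claims are immediate.

In the Markov version, $\omega_x=p_x$. From any initial law, stopping at the first visit to $x$ gives
$$
\mathbb E\#\{t\le\tau:X_t=x\}\le j_x\,\mathbb P(x\in\{X_1,\dots,X_\tau\})\le\mathbb E\#\{t\le2\tau:X_t=x\}.
$$
Starting from $\pi$ yields (c). From any start, the statistic in (a) has mean at most $\mu=j_x$. Summing the right-hand inequality over $x$ shows that the statistic in (b) has mean at most $\mu=2\tau$.

Each statistic is subadditive under concatenation of paths, and increases by at most its value of $\mu$ in one step. Cut the cell whenever the statistic of the current segment reaches $2\mu$. Every segment then contributes at most $3\mu$. By the strong Markov property and Markov's inequality, each further cut occurs within the cell with conditional probability at most $1/2$. So the statistic exceeds $3\mu\lambda$ with probability at most $2^{-\lambda}$. ∎
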